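# An exponential gap between sequential and cold initialization in bi-level inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level regularization replaces a nonlinear PDE solver by a Landweber iteration on the space-time residual. We ask how much is gained by starting each lower-level at the output of the previous one.

For semilinear parabolic equations on $(0,T)$, suppose that the initial datum and the starting guess lie near a hyperbolic unstable equilibrium with smallest growth rate $\Lambda$. We prove that for large $T$ the lower-level stays near this equilibrium for $ce^{\Lambda T}$ steps. Under a stronger closeness assumption, Nesterov's method stays for $ce^{\Lambda T/2}$ steps.

For the Fisher equation with small nonnegative nonzero data and a growth rate between the first two Dirichlet eigenvalues, $e^{\Lambda T}$ is the exact order of the cost of a Landweber start at zero. If the source is positive, the sequential algorithm recovers the scalar growth rate and the state from exact full data. It reaches accuracy $\varepsilon$ in $O(\ln(1/\varepsilon))$ lower-level steps in total, uniformly in $T$.

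## 1 Introduction

We consider reaction-diffusion equations

$$\dot u-\Delta u+\Pi(u)=\phi\quad\text{in }(0,T)\times\Omega,\qquad u(0)=u_{\rm in},\tag{1}$$

with zero boundary values, whose reaction law $\Pi=\Pi_\theta$ is to be identified from the state $S(\theta)=u$. In Nguyen's *bi-level framework* [1, 2], an upper-level updates $\theta$. A lower-level approximates $S(\theta)$ by the Landweber iteration

$$u_{k+1}=u_k-\omega F'(u_k)^*F(u_k),\qquad F(u):=\big(\dot u-\Delta u+\Pi(u)-\phi,\ u(0)-u_{\rm in}\big).\tag{2}$$

The *sequential* version [1] starts each lower-level where the previous one ended, much like the incremental load method of elasticity.

For state precision $\epsilon_j$, [1, Theorem 5] bounds the length of the $j$-th lower-level by $o(\epsilon_j^{-2})$ with sequential initialization and by $O(\epsilon_j^{-2})$ without it. Both are upper bounds, so they do not separate the algorithms. Moreover, the non-sequential algorithm is assumed to receive a guess close to the unknown state. The possible gain is then only logarithmic (Discussion 1).

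The situation in bi-level optimization with a contractive or strongly convex lower-level is similar: warm starts save a logarithmic factor in the known deterministic bounds [3, 4]. Schemes with a fixed number of warm-started inner steps are analyzed in [5, 6].

Here both algorithms receive the same information, namely the guess $u=0$ from which the experiments in [1] begin. A *cold start* returns to this guess in every lower-level. Work on physics-informed neural networks suggests that this can be costly. Rohrhofer et al. [7] observed numerically that residual minimization stalls near equilibria, especially on long time intervals. Krishnapriyan et al. [8] reported failures for logistic reactions, and proposed raising the PDE coefficient gradually.

We are not aware of an earlier lower bound for this slowdown in terms of $T$. Since $F'(u)$ is always invertible, the squared residual has no critical point other than the solution. The mechanism therefore differs from the saddle point constructions in [9].

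**Contribution.** Firstly, we show that every hyperbolic unstable equilibrium traps (2) for $ce^{\Lambda T}$ steps when $T$ is large and both the initial datum and the guess are near it (Theorem 1). Nesterov acceleration is proposed in [1, Section 5]. For guesses that are close in the full space-time norm, it can at best halve the exponent (Theorem 2).

Secondly, we prove a matching upper bound for the Fisher equation with small data, one unstable mode and a small fixed step size (Theorem 3). This happens although the linearization at the solution is well conditioned uniformly in $T$.

Thirdly, for the same equation with a positive source, we show that the sequential algorithm identifies the scalar growth rate from exact full data at a linear rate independent of $T$ (Theorem 4). After a bounded initial phase, it takes one lower-level step per update. Recovering parameter and state to accuracy $1/T$ thus costs $O(\ln T)$ steps sequentially and at least $ce^{\Lambda T}$ steps with cold starts (Corollary 1).

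The passage from energy estimates to slow motion follows Bronsard–Kohn [10] and Otto–Reznikoff [11]. Conjugation with exponential weights goes back to Combes–Thomas [12], and is used for horizon-independent estimates in optimal control in [13].

**Outline.** Section 2 fixes the algorithms and assumptions. Section 3 proves the lower bounds, Section 4 treats the Fisher equation, and Section 5 lists open questions.

#### Function space and notation

Let $\Omega$ be a bounded smooth domain of dimension at most three. Set $H=L^2(\Omega)$ and $U=H_0^1(\Omega)$ with norm $\|\nabla\cdot\|_{L^2}$. For an interval $I$, let

$$\mathcal V(I)=L^2(I;U)\cap H^1(I;U^*),\qquad \mathcal W(I)=L^2(I;U^*)\times H,$$

with $\|\xi\|_{\mathcal V(I)}^2=\int_I\|\xi\|_U^2+\|\dot\xi\|_{U^*}^2\,dt$, as in [1]. We omit $I$ when $I=(0,T)$, and always take $T\ge1$. Unlabelled norms and inner products are those of $\mathcal V$ for states, $L^2(U^*)$ for sources and $\mathcal W$ for residuals. We also write

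$$\|\xi\|_\infty=\sup_t\|\xi(t)\|_H,\quad \|\xi\|_{\rm loc}=\sup_{0\le s\le T-1}\|\xi\|_{\mathcal V(s,s+1)},\quad \|\xi\|_I=\|\xi\|_{\mathcal V(I)}+\sup_{t\in I}\|\xi(t)\|_H .$$

Then $c\|\xi\|_\infty\le\|\xi\|_{\rm loc}\le\|\xi\|\le\sqrt{2T}\|\xi\|_{\rm loc}$. Constants $c,C>0$ and $q\in(0,1)$ may change from line to line, and **never depend on $T$**.

## 2 The bi-level framework

We state the schemes of [1] for a scalar parameter, full data $y=S(\theta^\dagger)$ and explicit step sizes $\omega,\nu$.

> **Algorithm 1 (Bi-level).** Choose $\theta^0$ and set $u^{-1}=0$. For $j\ge0$:
>
> {Lower-level} Run (2) with $F=F_{\theta^j}$ and call the output $u^j$. The *cold* version takes $K(j)$ steps from $0$. The *sequential* version takes $\kappa(j)$ steps from $u^{j-1}$.
>
> {Upper-level} Set $\theta^{j+1}=\theta^j-\nu\,\Gamma(\theta^j,u^j)$, where
> $$\Gamma(\theta,u)=-T^{-1}\big(u-y,\ F_\theta'(u)^{-1}\partial_\theta F_\theta(u)\big)_{L^2(0,T;H)}.$$

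This is the approximate adjoint update of [1] for the time-averaged data norm. It needs one linear parabolic solve.

Throughout, $\Pi\in C^1(\mathbb R)$ has a Lipschitz derivative and $\phi\in U^*$ does not depend on time. The embedding $U\hookrightarrow L^4(\Omega)$ gives

$$\int_\Omega|z_1z_2z_3|\le C\|z_1\|_H\|z_2\|_U\|z_3\|_U.\tag{3}$$

Its compactness gives Gårding's inequality: for $a$ in a bounded subset of $H$ and $C_0$ large, $-\Delta+a+C_0$ is uniformly $U$-coercive. By (3), $F:\mathcal V\to\mathcal W$ is $C^1$, with

$$\|F'(u)\|\le C(1+\|u\|_\infty),\qquad\|F'(u)-F'(\tilde u)\|\le C\|u-\tilde u\|_\infty.\tag{4}$$

If $\bar F$ is the mean of $F'$ on the segment $[u,u+d]$, then

$$F(u+d)-F(u)=\bar Fd=F'(u)d+(R,0),\qquad |R|\le Cd^2\ \text{ pointwise}.$$

Iteration (2) is gradient descent for $J=\frac12\|F\|^2$, and

$$J(u+d)=J(u)+(\nabla J(u),d)+\tfrac12\|F(u+d)-F(u)\|^2+\big(F(u),(R,0)\big).\tag{5}$$

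A weight $w(t)$ acts on residuals by $w(f,h)=(wf,w(0)h)$. We use $w_s(t)=e^{-\beta|t-s|}$ and the norms $[\xi]=\sup_{s\in[0,T]}\|w_s\xi\|$ on $\mathcal V$ and $\mathcal W$. For fixed $\beta>0$, the norm $[\,\cdot\,]$ on $\mathcal V$ is equivalent to $\|\cdot\|_{\rm loc}$, uniformly in $T$. Also $\|\xi\|_\infty\le C[\xi]$ with $C$ independent of $\beta$.

**Lemma 1 (Weights).** *For small $\beta$ and $w=w_s$,*

$$\|wF'(u)w^{-1}-F'(u)\|+\|wF'(u)^*w^{-1}-F'(u)^*\|\le C\beta(1+\|F'(u)\|).$$

*Proof.* We have $w^{\pm1}F'(u)(w^{\mp1}\xi)=F'(u)\xi\mp((\dot w/w)\xi,0)$, which bounds the first term. The product rule gives $|(w^{-1}\zeta,w\xi)-(\zeta,\xi)|\le C\beta\|\zeta\|\|\xi\|$.

For $\zeta=wF'(u)^*w^{-1}\rho$, we have $(w^{-1}\zeta,w\xi)=(\rho,w^{-1}F'(u)(w\xi))$ for all $\xi$. Hence $\|\zeta-F'(u)^*\rho\|\le C\beta(\|\zeta\|+\|\rho\|)$, and we absorb the term containing $\zeta$. ∎

#### Main assumptions

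**Assumption 1.**

- **A.1** The function $v\in U$ is an equilibrium: $-\Delta v+\Pi(v)=\phi$.
- **A.2** The operator $B=-\Delta+\Pi'(v)$ is invertible and has a negative eigenvalue. The negative eigenvalue closest to zero is $-\Lambda$.
- **A.3** The step size satisfies $0<\omega M^2<2$, where $M=\sup_{T\ge1}\|F'(v)\|$.

Let $P$ be the spectral projection of $B$ onto its negative eigenvalues. Set $Q=\mathrm{Id}-P$ and $\gamma=\frac12\operatorname{dist}(0,\operatorname{spec}B)\le\Lambda/2$.

## 3 Lower-level near an unstable equilibrium

Assumption 1 holds throughout this section. We regard $F$ and $J$ as functions of $x=u-v$, so that

$$F(x)=\big(\dot x+Bx+N(x),\ x(0)-x_{\rm in}\big),\qquad N(x)=\Pi(v+x)-\Pi(v)-\Pi'(v)x .$$

By (3), $\|N'(z)\|_{U\to U^*}\le C\|z\|_H$. We assume that $x_{\rm in}=u_{\rm in}-v$ satisfies $\|x_{\rm in}\|_H\le\delta$.

We call $x$ *small* on an interval if $\|x(t)\|_H\le r$ there. The radius $r$ is chosen sufficiently small first, and $\delta$ is then chosen sufficiently small. Constants $C$ do not depend on $r$ or $\delta$. All choices depend only on $\Omega$, $\omega$, the margin in the step size condition, and bounds for $\gamma^{-1}$, $\|v\|_U$, $|\Pi'(0)|$ and the Lipschitz constant of $\Pi'$.

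### 3.1 Localization effect

The linearized equation is well conditioned if its unstable part is prescribed at the final time.

**Lemma 2 (Dichotomy).** *Let $I=(0,\tau)$ with $0<\tau\le\infty$. Let $b:I\to[-\gamma,\Lambda-\gamma/2]$ and $Z:I\to L(U,U^*)$ be measurable, with $\sup_t\|Z(t)\|$ sufficiently small. Then $\dot\xi+(B+b+Z)\xi=f$ has a unique solution in $\mathcal V(I)$ with prescribed $Q\xi(0)$ and $P\xi(\tau)$, and*

$$\|\xi\|_I\le C\big(\|f\|+\|Q\xi(0)\|_H+\|P\xi(\tau)\|_H\big).$$

*For $-\dot\xi+(B+b+Z)\xi=f$, the same holds with $P$ and $Q$ exchanged. The constant is independent of $\tau$. For $\tau=\infty$, the terminal data are omitted.*

*Proof.* Let $Z=0$. We have $B+b\ge\gamma$ on the range of $Q$, and $B+b\le-\gamma/2$ on the finite-dimensional range of $P$. Solve the $Q$-part forward and the $P$-part backward in time. The energy identity and Gårding's inequality give the bound. A Neumann series includes $Z$. The second equation is treated in the same way, with the time directions reversed. ∎

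Suppose $x$ and $\tilde x$ are small on $(0,\tau)$, and let $d=x-\tilde x$. Lemma 2, with $b=\Lambda/2$ and $Z$ a mean of $N'$, gives

$$\|e^{-\Lambda t/2}d\|_{(0,\tau)}\le C\big(\|F(x)-F(\tilde x)\|_{\mathcal W(0,\tau)}+e^{-\Lambda\tau/2}\|d(\tau)\|_H\big).\tag{6}$$

A guess with $\|x_0\|_{\rm loc}\le\delta$ may have norm of order $\delta\sqrt T$. The first few steps remove the factor $\sqrt T$.

**Lemma 3 (Localization).** *Let $\|x_0\|_{\rm loc}\le\delta$ and let $T$ be large. There is $k_0\le C\ln T$ such that the iterates (2) satisfy $\|x_k\|_\infty\le C\delta$ for $k\le k_0$, and $\|x_{k_0}\|\le C\delta$.*

*Proof.* Let $\mathcal L\xi=(\dot\xi+B\xi,\xi(0))$. For $\xi\in\mathcal V$ and $\rho=(f,h)\in\mathcal W$,

$$\|\xi\|\le C(\|\mathcal L\xi\|+\|\xi(T)\|_H),\qquad\|\rho\|\le C(\|\mathcal L^*\rho\|+\|h\|_H).$$

The first bound follows from Lemma 2. For the second, solve $\dot\xi+B\xi=f$ with $Q\xi(0)=P\xi(T)=0$, and use $\|f\|^2=(\mathcal L^*\rho,\xi)-(h,\xi(0))_H$.

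We have $\|\xi-\omega\mathcal L^*\mathcal L\xi\|^2\le\|\xi\|^2-\omega(2-\omega M^2)\|\mathcal L\xi\|^2$, and likewise for $\mathcal L\mathcal L^*$. Therefore

$$\|\xi-\omega\mathcal L^*\mathcal L\xi\|\le q\|\xi\|+C\|\xi(T)\|_H,\qquad\|\rho-\omega\mathcal L\mathcal L^*\rho\|\le q\|\rho\|+C\|h\|_H .$$

Set $\rho_k=F(x_k)$. Let $\bar F_k$ and $\hat F_k$ be the means of $F'$ on $[0,x_k]$ and $[x_k,x_{k+1}]$. Then

$$x_{k+1}=x_k-\omega F'(x_k)^*\big(\bar F_kx_k-(0,x_{\rm in})\big),\qquad\rho_{k+1}=\rho_k-\omega\hat F_kF'(x_k)^*\rho_k .$$

While the iterates are small, (4) and Lemma 1 show that the weighted conjugates of these operators differ from $\mathcal L$ or $\mathcal L^*$ by $O(\beta+r)$. Fix a small $\beta$. For $w=w_s$ or $w=1$, we obtain

$$\begin{aligned}
\|wx_{k+1}\|&\le q\|wx_k\|+C(\|x_k(T)\|_H+\delta),\\
\|w_T\rho_{k+1}\|&\le q\|w_T\rho_k\|+Ce^{-\beta T}(\|x_k(0)\|_H+\delta),\\
\|x_{k+1}(T)-x_k(T)\|_H&\le C\|w_T\rho_k\|.
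\end{aligned}\tag{7}$$

Initially $[x_0]+\|w_T\rho_0\|\le C\delta$. Let $m_k=\delta+\max_{i\le k}[x_i]$. The last two lines of (7) give $\|x_i(T)\|_H\le C\delta+Cke^{-\beta T}m_k$ for $i\le k$. The first line then gives

$$m_k\le C\delta+Cke^{-\beta T}m_k.$$

For large $T$, this means $m_k\le C\delta$ for $k\le k_0:=\lceil\ln T/|\ln q|\rceil$. The first line of (7) needs only $x_k$ to be small, and it shows that $x_{k+1}$ is small. Smallness therefore persists by induction. Finally, $w=1$ yields $\|x_{k_0}\|\le q^{k_0}\sqrt{2T}\,\delta+C\delta\le C\delta$. ∎

### 3.2 Plateau effect

On the half-line, $J$ has a critical point near $v$, even when the true solution leaves $v$.

**Lemma 4 (Critical point on the half-line).** *There are $x_*,p\in\mathcal V(0,\infty)$ such that $\rho_*:=F(x_*)=(-\Delta p,p(0))$ has norm at most $\delta$,*

$$-\dot p+(B+N'(x_*))p=0,$$

*and*

$$\|e^{\gamma t}x_*\|_{(0,\infty)}+\|e^{(\Lambda-\gamma/2)t}p\|_{(0,\infty)}\le C\delta,\qquad\|p(t)\|_H\le C\delta e^{-\Lambda t}.\tag{8}$$

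*Proof.* Minimize $J$, with $T=\infty$, over the closed convex set of small $x\in\mathcal V(0,\infty)$. We have $J(0)\le\delta^2/2$. By Lemma 2, every small $x$ with $J(x)\le J(0)$ satisfies $\|x\|_{(0,\infty)}\le C\delta$.

A minimizing sequence therefore has a weakly convergent subsequence. By the Aubin–Lions lemma, it converges in $L^2(0,n;H)$ for each $n$. By (3), its images under $N$ converge weakly in $L^2(0,\infty;U^*)$. So the limit $x_*$ is a minimizer. It is an interior point because $C\delta<r$.

Write $F(x_*)=(-\Delta p,h)$ with $p\in L^2(0,\infty;U)$. The Euler–Lagrange equation reads

$$\int_0^\infty\langle\dot\xi+(B+N'(x_*))\xi,p\rangle\,dt+(h,\xi(0))_H=0\qquad\text{for all }\xi\in\mathcal V(0,\infty).$$

It gives the equation for $p$, the regularity $p\in\mathcal V(0,\infty)$, and $p(0)=h$. Apply Lemma 2 first to $e^{(\Lambda-\gamma/2)\min(t,n)}p$ and then to $e^{\gamma\min(t,n)}x_*$. Letting $n\to\infty$ proves the first bound in (8).

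Now $\dot p=Bp+f$, where $f=N'(x_*)p$ satisfies $\|e^{(\Lambda+\gamma/2)t}f\|\le C\delta^2$. Duhamel's formula gives

$$\|Pp(t)\|_H\le e^{-\Lambda t}\Big(\delta+C\int_0^te^{\Lambda s}\|f(s)\|_{U^*}\,ds\Big)\le C\delta e^{-\Lambda t}.$$

The backward energy estimate gives $\|Qp(t)\|_H\le C\|f\|_{L^2(t,\infty;U^*)}\le C\delta^2e^{-\Lambda t}$. ∎

Set $J_*=\frac12\|\rho_*\|^2$. Let $\rho_*^\tau$ be $\rho_*$ with its first component replaced by zero for $t>\tau$. Integration by parts, (3) and (8) give

$$(\rho_*^\tau,F'(x_*)\xi)=(p(\tau),\xi(\tau))_H,\qquad\int_0^\tau\!\!\int_\Omega|p\,\xi\zeta|\le C\delta\int_0^\tau e^{-\Lambda t}\|\xi\|_U\|\zeta\|_U\,dt.\tag{9}$$

On a finite interval, the critical point leaves behind an exponentially flat plateau at height $J_*$.

**Lemma 5 (Plateau).** *Let $x\in\mathcal V$ be small on $(0,\tau)$, where $0<\tau\le T$. If $\tau=T$, set $C_1=1$. Otherwise assume that, for some $C_1\ge1$, all solutions of $\dot\xi+(B+N'(x))\xi=f$ on $(\tau,T)$ satisfy*

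$$\|\xi\|_{(\tau,T)}\le C_1(\|f\|+\|\xi(\tau)\|_H).\tag{10}$$

*Then $\eta=F(x)-\rho_*^\tau$ satisfies:*

- *(i) $\frac14\|\eta\|^2-e^{-\Lambda\tau}\le J(x)-J_*\le\|\eta\|^2+e^{-\Lambda\tau}$;*
- *(ii) $\|\eta\|\le C\big(C_1\|\nabla J(x)\|+e^{-\Lambda\tau/2}\big)$;*
- *(iii) $\int_0^\tau\|x(t)\|_H\,dt\le C(1+\sqrt\tau\|\eta\|)$.*

*Proof.* Let $d=x-x_*$ and $X=\|\eta\|+e^{-\Lambda\tau/2}$. Write $\eta=(f,h)$, so that $h=d(0)$. By (6), $\|e^{-\Lambda t/2}d\|_{(0,\tau)}\le CX$.

(i) On $(0,\tau)$ we have $\eta=F'(x_*)d+(R,0)$ with $|R|\le Cd^2$. Hence (8) and (9) give $|(\rho_*^\tau,\eta)|\le C\delta X^2$. By (8), we also have $0\le J_*-\frac12\|\rho_*^\tau\|^2\le C\delta^2e^{-\Lambda\tau}$. Insert both bounds into

$$J(x)=\tfrac12\|\rho_*^\tau\|^2+(\rho_*^\tau,\eta)+\tfrac12\|\eta\|^2 .$$

(ii) Solve $\dot\xi+(B+N'(x))\xi=f$ on $(0,\tau)$ with $Q\xi(0)=Qh$ and $P\xi(\tau)=0$. Continue the solution forward to $T$. Then

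$$\|\xi\|_{(0,\tau)}\le C\|\eta\|,\qquad\|\xi\|\le CC_1\|\eta\|,\qquad F'(x)\xi=\eta+\big(0,(\xi-d)(0)\big).$$

On $(0,\tau)$, the difference $\xi-d$ solves the same linear equation with a source bounded pointwise by $Cd^2$. This source has $U^*$-norm at most $Cr\|d(t)\|_U$. Moreover, $Q(\xi-d)(0)=0$ and $\|P(\xi-d)(\tau)\|_H\le2r$. Lemma 2, applied to $e^{-\Lambda t/2}(\xi-d)$, gives $\|(\xi-d)(0)\|_H\le CrX$.

Since $|N'(x)-N'(x_*)|\le C|d|$ pointwise, (9) gives $|(\rho_*^\tau,F'(x)\xi)|\le C\delta X\|\eta\|$. Consequently,

$$\begin{aligned}\|\eta\|^2&=(\nabla J(x),\xi)-(\rho_*^\tau,F'(x)\xi)-(h,(\xi-d)(0))_H\\&\le C\big(C_1\|\nabla J(x)\|+(r+\delta)X\big)\|\eta\|.\end{aligned}$$

Absorbing the term $C(r+\delta)\|\eta\|^2$ proves (ii).

(iii) On $(0,\tau)$, we have $\dot d+(B+Z)d=f$ with $Z$ a mean of $N'$. Split $d=d_1+d_2$ by Lemma 2, where $d_1$ carries the data $f,Qh$ and $d_2$ carries $Pd(\tau)$. Then $\|d_1\|_{(0,\tau)}\le C\|\eta\|$. The weight $e^{-\Lambda t/2}$ gives $\|d_2(t)\|_H\le Cre^{-\Lambda(\tau-t)/2}$. Integrate these bounds, and use (8) for $x_*$. ∎

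### 3.3 Trapping effect

Let $E=e^{-\Lambda T}$, $A(x)=J(x)-J_*+2E$ and $\eta(x)=F(x)-\rho_*^T$. For $x$ small on $(0,T)$, Lemma 5 gives

$$E+\tfrac14\|\eta(x)\|^2\le A(x)\le C_2\big(\|\nabla J(x)\|^2+E\big).\tag{11}$$

If also $\|F(x)\|\le r$, then (4) and (5) give

$$A(x-\omega g)\le A(x)-\omega\big(1-\tfrac12\omega M^2-Cr\big)\|g\|^2,\qquad g=\nabla J(x).\tag{12}$$

**Theorem 1 (Lower bound for Landweber).** *Under Assumption 1, there are $\delta_0,T_0,c,C>0$ with the following property. If $T\ge T_0$ and $\|u_{\rm in}-v\|_H+\|u_0-v\|_{\rm loc}\le\delta\le\delta_0$, then the iterates (2) satisfy*

$$\|u_k-v\|_\infty\le C\big(\delta+\sqrt k\,e^{-\Lambda T/2}\big)\qquad\text{for all }k\le ce^{\Lambda T}.$$

*Proof.* By Lemma 3, we may restart the count at $k_0$. We thus assume $\|x_0\|\le C\delta$, and hence $\|F(x_0)\|\le C\delta$.

Suppose that $x_0,\dots,x_k$ are small. Write $A_i=A(x_i)$ and $g_i=\nabla J(x_i)$. By (12), the residual decreases and $A_{i+1}\le A_i-c\|g_i\|^2$. Together with (11), this gives

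$$0\le A_i\le C(\delta^2q^i+E)\qquad\text{for }i\le k.$$

Let $i_0$ be the first index with $\delta^2q^{i_0}\le E$. Then

$$\sum_{i<\min(i_0,k)}\|g_i\|\le C\delta\sum_{i\ge0}q^{i/2}\le C\delta,\qquad\sum_{i_0\le i<k}\|g_i\|^2\le CE.$$

By the Cauchy–Schwarz inequality, $\|x_k\|\le C(\delta+\sqrt{kE})$. The next step has length at most $C\|F(x_k)\|\le C\delta$. So $x_{k+1}$ is small whenever $\delta$ and $kE$ are sufficiently small, which closes the induction. ∎

Nesterov's method is

$$z_k=u_k+a_k(u_k-u_{k-1}),\qquad u_{k+1}=z_k-\omega F'(z_k)^*F(z_k),\qquad u_{-1}=u_0,\tag{13}$$

where we allow any $0\le a_k\le k/(k+3)$.

**Theorem 2 (Lower bound for Nesterov).** *Under Assumption 1 with $\omega M^2<1$, there are $\delta_0,T_0,c,C>0$ with the following property. If $T\ge T_0$ and $\|u_{\rm in}-v\|_H+\|u_0-v\|_{\mathcal V}\le\delta\le\delta_0$, then the iterates (13) satisfy*

$$\|u_k-v\|_\infty\le C\big(\delta+k\,e^{-\Lambda T/2}\big)\qquad\text{for all }k\le ce^{\Lambda T/2}.$$

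*Proof.* We also shift $z_k$ by $v$. For a large fixed $n\ge3$, set

$$d_k=x_k-x_{k-1},\quad g_k=\nabla J(z_k),\quad D_k=\frac{\|d_k\|^2}{2\omega},\quad s_k=\frac3{k+n},\quad b_k=\frac1{1+s_k},$$

and $Y_k=(1+s_k)A(x_k)+D_k$. We show by induction that $\|x_k\|_\infty\le r/2$ and

$$Y_k\le Y_0\prod_{i<k}b_i+2C_2E\le C\big(\delta^2(k+1)^{-3}+E\big).\tag{14}$$

The second inequality holds because $Y_0\le C(\delta^2+E)$ and the product telescopes.

Assume both claims up to index $k$. Then (11) gives $\|d_k\|+\|\eta(z_k)\|\le C\sqrt{Y_k}$, and hence $\|F(z_k)\|\le\delta+C\sqrt{Y_k}$. For small $\delta$ and large $T$, both $z_k$ and $x_{k+1}$ are therefore small, and (12) applies at $z_k$.

Use (5) at $z_k$ with increment $-a_kd_k$, and split $F(z_k)=\eta(z_k)+\rho_*^T$. By (9) and (6),

$$|(F(z_k),(R,0))|\le C\|\eta(z_k)\|\|d_k\|^2+C\delta\big(\|F(x_k)-F(z_k)\|^2+E\|d_k\|^2\big).$$

The square in (5) absorbs the term containing $F(x_k)-F(z_k)$. Since $E\le Y_k\le1$, we get

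$$A(z_k)\le A(x_k)+a_k(g_k,d_k)+C\sqrt{Y_k}\,D_k .$$

Because $\omega M^2<1$, (12) gives $A(x_{k+1})\le A(z_k)-(\omega/2+c)\|g_k\|^2$. Furthermore,

$$D_{k+1}=a_k^2D_k-a_k(g_k,d_k)+\tfrac\omega2\|g_k\|^2.$$

Adding these three relations yields

$$A(x_{k+1})+D_{k+1}+c\|g_k\|^2\le A(x_k)+\big(a_k^2+C\sqrt{Y_k}\big)D_k .$$

By (11), $A(x_{k+1})\le A(z_k)\le C_2(\|g_k\|^2+E)$. Choosing $n\ge3C_2/c$, we obtain

$$Y_{k+1}\le A(x_k)+\big(a_k^2+C\sqrt{Y_k}\big)D_k+C_2s_{k+1}E.$$

Since $b_k\ge\max(a_k,\frac12)$, we have $b_k-a_k^2\ge\frac12(1-b_k)=\frac3{2(k+n+3)}$. By (14), this exceeds $C\sqrt{Y_k}$ when $\delta$ and $(k+1)\sqrt E$ are small. Also $s_{k+1}\le2(1-b_k)$. Thus

$$Y_{k+1}\le b_kY_k+2C_2(1-b_k)E,$$

which proves (14) at $k+1$. Summing $\|d_i\|\le C\sqrt{Y_i}$ gives $\|x_{k+1}\|\le C(\delta+(k+1)\sqrt E)$. This closes the induction and proves the theorem. ∎

## 4 Application to the Fisher equation

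### 4.1 Functional framework

Let $\lambda_1<\lambda_2$ be the first two Dirichlet eigenvalues of $-\Delta$, and consider

$$\dot u-\Delta u=\theta u(1-|u|)+\phi,\qquad u(0)=u_{\rm in},\qquad\theta\in[0,2\theta^\dagger].\tag{15}$$

The exact states below are nonnegative, so they solve the usual Fisher equation. The absolute value only fixes the law at negative values, which the iterates may take.

**Assumption 2.** We have $\lambda_1<\theta^\dagger<\lambda_2$. The source $\phi\in[0,\delta]$ is constant, $0\le u_{\rm in}\le\delta$, and $\phi,u_{\rm in}$ are not both zero. The step size $\omega>0$ is sufficiently small depending on $\Omega,\theta^\dagger$. The number $\delta>0$ is sufficiently small depending on $\Omega,\theta^\dagger,\omega$.

Testing with $u$ shows that $\|F_\theta(u)\|\le1$ implies $\|u\|_\infty\le C$. By (4) and (5), we may therefore choose $\omega$ such that

$$J(u-\omega\nabla J(u))\le J(u)-\tfrac\omega2\|\nabla J(u)\|^2\qquad\text{whenever }\|F_\theta(u)\|\le1.\tag{16}$$

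We also require $\omega\|F_\theta'(u)\|^2\le\frac12$ on this set, and whenever $\|u\|_\infty\le1$.

For $z\in H$, let $\sigma_\theta(z)$ be the lowest eigenvalue of $-\Delta-\theta+2\theta|z|$. By (3) and the Rayleigh principle, it is Lipschitz in $(\theta,z)$ on bounded sets.

For $|\theta-\theta^\dagger|\le\delta$, the implicit function theorem gives an equilibrium $v=v_\theta$ with $\|v\|_U\le C\phi$. Its linearization has exactly one negative eigenvalue $-\Lambda(\theta)$. The function

$$\Lambda(\theta)=\theta-\lambda_1+O(\phi)$$

is Lipschitz in $\theta$. Assumption 1 holds with uniform constants, and Section 3 applies to $u_0=0$ with $C\delta$ in place of $\delta$.

We use the following classical facts [14, 15].

- Equation (15) generates an order-preserving semiflow on $H$. Its time-one map sends weakly convergent sequences to strongly convergent ones.
- The energy $\mathcal E(u)=\int_\Omega\big(\frac12|\nabla u|^2-\frac\theta2u^2+\frac\theta3|u|^3-\phi u\big)$ is nonincreasing along orbits. Every orbit has a nonempty connected limit set consisting of equilibria.
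- If $\phi=0$ and $\theta>\lambda_1$, there is exactly one positive equilibrium. It attracts all nonnegative nonzero solutions.

Two perturbation estimates will also be needed. Let $u$ solve the PDE in (15) with an additional source $f$. Let $\tilde u$ solve it with parameters $\tilde\theta,\tilde\phi$, with $\tilde u(s)$ in a fixed bounded set. Since $\Pi_\theta'\ge-\theta$, Gronwall's inequality gives

$$\sup_{[s,s+\ell]}\|u-\tilde u\|_H\le C(\ell)\big(\|u(s)-\tilde u(s)\|_H+\|f\|+|\theta-\tilde\theta|+|\phi-\tilde\phi|\big).\tag{17}$$

Next, let $z$ be an equilibrium for $\tilde\theta,\tilde\phi$ with $\sigma:=\sigma_{\tilde\theta}(z)>0$. Choose $r_1$ such that $\sigma_\theta\ge\sigma/2$ on the $H$-ball of radius $r_1$ around $z$, for $\theta$ near $\tilde\theta$. In this ball, the energy estimate shows that $\|\tilde u(t)-z\|_H$ decays at least at rate $\sigma/2$. Applying (17) on successive unit intervals gives:

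**(S)** If $\|f\|+|\theta-\tilde\theta|+|\phi-\tilde\phi|$ is sufficiently small and $u$ comes within $r_1/2$ of $z$, then it stays within $r_1$ of $z$. From that time on, $\sigma_\theta(u(t))\ge\sigma/2$.

**Lemma 6 (Linearized equation).** *Let $I=(t_-,t_+)$ and $\sup_I\|u\|_H\le C$. Suppose that*

$$\exp\Big(-\int_s^t\sigma_\theta(u(t'))\,dt'\Big)\le\chi(t-s)\qquad\text{for }s\le t\text{ in }I.$$

*Then solutions of $\dot\xi-\Delta\xi+\Pi_\theta'(u)\xi=f$ satisfy*

$$\|\xi\|_I\le C\big(1+\|\chi\|_{L^1(0,|I|)}\big)\big(\|f\|+\|\xi(t_-)\|_H\big).$$

*Proof.* Let $\xi_1$ solve the coercive equation obtained by adding $C_0$ to the potential, with the same data. Then $\|\xi_1\|_I\le C(\|f\|+\|\xi(t_-)\|_H)$. The difference $\xi-\xi_1$ solves the original equation with source $C_0\xi_1$, so

$$\|(\xi-\xi_1)(t)\|_H\le C_0\int_{t_-}^t\chi(t-s)\|\xi_1(s)\|_H\,ds.$$

Young's inequality bounds $\xi$ in $L^2(I;H)$. Finally, $\xi$ solves the coercive equation with source $f+C_0\xi$. ∎

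**Lemma 7 (Conditioning at the solution).** *Let $\Theta=[\theta^\dagger-\delta,\theta^\dagger+\delta]$ if $\phi=0$, and $\Theta=[0,2\theta^\dagger]$ if $\phi>0$. There are $t_1,c,C>0$, which may depend on $\phi$ and $u_{\rm in}$, such that for all $\theta\in\Theta$,*

$$\sigma_\theta(S(\theta)(t))\ge c\quad\text{for }t\ge t_1,\qquad\|F_\theta'(S(\theta))^{-1}\|\le C.$$

*Proof.* Continue $S(\theta)$ to all times. Its limit set contains an equilibrium $z\ge0$ with $z\ne0$. Let $e>0$ be the eigenfunction for $\sigma_\theta(z)$. Testing the equilibrium equation with $e$ gives

$$\sigma_\theta(z)(z,e)_H=(\phi+\theta z^2,e)_H>0.$$

By (17) and (S), the first claim holds uniformly for parameters near $\theta$. Compactness makes it uniform on $\Theta$. The second claim follows from Lemma 6 with $\chi(t)=Ce^{-ct}$. ∎

### 4.2 Exact cost of a cold start

**Theorem 3 (Sharp lower-level count).** *Under Assumption 2, there are $c,C,T_0>0$ with the following property. For $|\theta-\theta^\dagger|\le\delta$, $T\ge T_0$ and $0<\epsilon<1$, iteration (2) for (15) with $u_0=0$ satisfies*

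$$\begin{aligned}\|u_k-S(\theta)\|_{L^2(0,T;H)}&\ge c\sqrt T&&\text{for }k\le c\,e^{\Lambda(\theta)T},\\ \|u_k-S(\theta)\|_{\mathcal V}&\le\epsilon&&\text{for }k\ge C\big(e^{\Lambda(\theta)T}+\ln(1/\epsilon)\big).\end{aligned}$$

*The constants may depend on $\phi$ and $u_{\rm in}$, but not on $T$, $\theta$ or $\epsilon$.*

*Proof.* Write $\Lambda=\Lambda(\theta)$. We have $\sigma_\theta(v)=-\Lambda\le-(\theta^\dagger-\lambda_1)/2$, whereas $\sigma_\theta(S(\theta)(t))>0$ for $t\ge t_1$. For $r$ small independently of $\delta$, the Lipschitz continuity of $\sigma_\theta$ therefore gives

$$\|S(\theta)(t)-v\|_H\ge2r\qquad\text{for }t\ge t_1.\tag{18}$$

After decreasing $c$, Theorem 1 gives $\|u_k-v\|_\infty\le r$ for $k\le ce^{\Lambda T}$. The error is then at least $r\sqrt{T-t_1}$, which proves the lower bound.

For the upper bound, Lemma 3 and (16) show that $\|F(u_k)\|\le C\delta$ for all $k\ge k_0$. Fix any $u=v+x$ with this residual bound. Let $\tau>0$ be the first time at which $\|x(\tau)\|_H=r$, with $\tau=T$ if there is none.

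*Step 1: if $\tau<T$, then (10) holds with $C_1$ independent of $u$, $\theta$ and $T$.*

Let $\Phi_t$ be the flow for $\theta^\dagger$ and $\phi=0$. A nonzero equilibrium $z$ is an eigenfunction of $-\Delta+\theta^\dagger|z|$ with eigenvalue $\theta^\dagger<\lambda_2$. It is thus the first eigenfunction and has one sign. The only equilibria are therefore $0$ and $\pm z_+$. As in Lemma 7, $\sigma_{\theta^\dagger}(\pm z_+)>0$.

An orbit converging to $0$ has nonnegative energy. Its $H$-norm is then nonincreasing, because

$$\tfrac12\tfrac d{dt}\|\Phi_tz\|_H^2=-2\mathcal E(\Phi_tz)-\tfrac{\theta^\dagger}3\int_\Omega|\Phi_tz|^3 .$$

Define $\alpha>0$ by $1+3\alpha=e^{\theta^\dagger-\lambda_1}$. It follows that every orbit starting in

$$\mathcal Z=\{z:\ \|z\|_H\le(1+\alpha)r,\ \|\Phi_1z\|_H\ge(1+2\alpha)r\}$$

converges to $z_+$ or $-z_+$. The set $\Phi_1\mathcal Z$ is compact. So there is $t_2$, independent of $\delta$, such that $\Phi_{t_2}\mathcal Z$ lies within $r_1/4$ of $\{\pm z_+\}$, with $r_1$ as in (S).

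We claim that $u(\tau)\in\mathcal Z$. In this argument, constants $C$ are independent of $r$ and $\delta$. Lemma 2 gives $\|x\|_{(0,\tau)}\le Cr$, hence $\|N(x)\|_{L^2(0,\tau;U^*)}\le Cr^2$. The forward energy estimate for $Qx$ yields $\|Qx(\tau)\|_H\le C(\delta+r^2)$.

Let $v+\tilde x$ be the exact solution of (15) with initial value $u(\tau)$. Then $\|\tilde x\|_{(0,1)}\le Cr$, and Duhamel's formula gives

$$\|P\tilde x(1)\|_H\ge e^\Lambda\|Px(\tau)\|_H-Cr^2\ge e^\Lambda r-C(\delta+r^2).$$

By (17) and $\|v\|_H\le C\delta$, we conclude that

$$\|u(\tau)\|_H\le r+C\delta,\qquad\|\Phi_1u(\tau)\|_H\ge(1+3\alpha)r-C(\delta+r^2).$$

Choosing first $r$ and then $\delta$ small proves the claim.

For small $\delta$, (17) and (S) now give $\sigma_\theta(u(t))\ge c$ for $\tau+t_2\le t\le T$. Lemma 6 implies (10).

*Step 2: a gradient inequality.*

Let $g=\|\nabla J(u)\|$, which is bounded. We claim that

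$$|J(u)-J_*|\le C(g^2+e^{-\Lambda\tau}),\qquad\|F(u)\|\le Ce^{\Lambda\tau}g.\tag{19}$$

The first bound follows from Lemma 5(i) and (ii). The second is immediate if $g\ge e^{-\Lambda\tau}$.

If $g<e^{-\Lambda\tau}$, Lemma 5(ii) and (iii) give $\int_0^\tau\|x\|_H\,dt\le C$. Since $\sigma_\theta(u(t))\ge-\Lambda-C\|x(t)\|_H$, Lemma 6 applies on $(0,\tau)$ with $\chi(t)=Ce^{\Lambda t}$. Together with Step 1, this gives $\|F'(u)^{-1}\|\le Ce^{\Lambda\tau}$, and (19) follows.

By (17) and (18), there is $\underline J>0$, independent of $T$ and $\theta$, such that $J(u)\le\underline J$ forces $\tau\le t_1$. If instead $J(u)>\underline J$, then (19) gives $e^{-\Lambda\tau}\le Cg$. With $E=e^{-\Lambda T}$, we obtain

$$g^2\ge cJ(u)\ \text{ if }J(u)\le\underline J,\qquad g\ge c\max\{E,|J(u)-J_*|\}\ \text{ if }J(u)>\underline J.\tag{20}$$

*Step 3: counting.*

For $i\ge0$, consider the indices $k\ge k_0$ with $J(u_k)>\underline J$ and

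$$2^iE\le\max\{E,|J(u_k)-J_*|\}<2^{i+1}E.$$

Only values of $i$ with $2^iE\le1$ occur. The corresponding values $J(u_k)$ lie in an interval of length $2^{i+2}E$. By (16) and (20), each such step lowers $J$ by at least $c4^iE^2$. So there are at most $C2^{-i}/E$ of them.

Summing over $i$, we reach $J\le\underline J$ within $k_0+C/E\le Ce^{\Lambda T}$ steps. From then on, (16) and (20) give $J(u_{k+1})\le qJ(u_k)$. Since $\|u_{k+1}-u_k\|\le C\sqrt{J(u_k)}$, the iterates converge geometrically in $\mathcal V$ to the unique zero $S(\theta)$ of $F$. ∎

**Remark 1 (Momentum).** If $\phi=0$, then $v=0$ and Theorem 2 applies to $u_0=0$. By (18), Nesterov's method also has error at least $c\sqrt T$ for $k\le ce^{(\theta-\lambda_1)T/2}$.

### 4.3 Acceleration effect

The sequential algorithm begins at $\theta^0=0$, where the PDE is linear. A positive source keeps the states well conditioned along the whole loading path, so the iterates can follow this path.

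**Theorem 4 (Horizon-independent convergence).** *Let Assumption 2 hold with $\phi>0$, and let $y=S(\theta^\dagger)$. There are $\nu,C>0$, $\mu\in(0,1)$ and $\kappa_0\in\mathbb N$, independent of $T\ge1$, with the following property. The sequential Algorithm 1 with $\theta^0=0$, $\kappa(0)=\kappa_0$ and $\kappa(j)=1$ for $j\ge1$ satisfies*

$$|\theta^j-\theta^\dagger|+\|u^j-S(\theta^\dagger)\|_{\rm loc}\le C\mu^j.$$

*Proof.* Throughout, $\theta\in[0,2\theta^\dagger]$.

*Step 1: the lower-level contracts.*

Let $\mathcal L_\theta=F_\theta'(S(\theta))$. By Lemma 7 and the choice of $\omega$, the norm of $\mathrm{Id}-\omega\mathcal L_\theta^*\mathcal L_\theta$ is less than one, uniformly in $\theta$ and $T$. One step of (2) maps $u$ to $u^+$, where

$$u^+-S(\theta)=\big(\mathrm{Id}-\omega F_\theta'(u)^*\bar F\big)(u-S(\theta))$$

and $\bar F$ is the mean of $F_\theta'$ on $[S(\theta),u]$. If $[u-S(\theta)]\le r_2$, then by (4) and Lemma 1 the weighted conjugates of $F_\theta'(u)$, $\bar F$ and $F_\theta'(u)^*$ differ from $\mathcal L_\theta$ or $\mathcal L_\theta^*$ by $O(\beta+r_2)$. Choose $\beta$ and $r_2$ small. Then

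$$[u^+-S(\theta)]\le q\,[u-S(\theta)],\qquad[F_\theta'(u)^{-1}\rho]\le C[\rho].\tag{21}$$

For $\theta=0$, the map $F_\theta$ is affine, so (21) holds for every $u$.

Energy estimates on unit intervals give $[S(\theta)]\le C$. Define $\xi_u=F_\theta'(u)^{-1}(u(1-|u|),0)$. The implicit function theorem gives $S'(\theta)=\xi_{S(\theta)}$, so $[S'(\theta)]\le C$ by (21). Writing $S=S(\theta)$, we have

$$F_\theta'(u)(\xi_u-S')=\big(u(1-|u|)-S(1-|S|)-(\Pi_\theta'(u)-\Pi_\theta'(S))S',\ 0\big).$$

By (3) and (21), $[\xi_u-S']\le C[u-S]$. Since $\Gamma(\theta,u)=T^{-1}(u-y,\xi_u)_{L^2(0,T;H)}$, it follows that

$$|\Gamma(\theta,u)-\Gamma(\theta,S(\theta))|\le C_3[u-S(\theta)]\qquad\text{if }[u-S(\theta)]\le r_2.\tag{22}$$

*Step 2: the exact upper-level contracts.*

Fix a smooth $\psi$ on $\overline\Omega$ with $0<\psi\le\frac12$ and $\Delta\psi=(2\theta^\dagger+1)\psi$, for instance a small multiple of an exponential. For $\delta\le\min\psi$,

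$$-\Delta(1-\psi)-\theta(1-\psi)\psi\ge\psi\ge\phi.$$

Comparison gives $0\le S(\theta)\le1-\psi$, and then $S(\theta)\ge S(0)$. The equation for $S'(\theta)$ thus has a potential at most $2\theta^\dagger$ and a source at least $(\min\psi)S(0)$. Hence $S'(\theta)\ge\zeta\ge0$, where

$$\dot\zeta-\Delta\zeta+2\theta^\dagger\zeta=(\min\psi)S(0),\qquad\zeta(0)=0.$$

Because $\phi>0$, the function $\zeta(t)$ is nonzero for $t>0$ and has a nonzero limit as $t\to\infty$. So $T^{-1}\int_0^T\|\zeta\|_H^2\,dt\ge m_0>0$ for all $T\ge1$. Writing $S(\theta)-y$ as an integral of $S'$, we find

$$\Gamma(\theta,S(\theta))=m(\theta)(\theta-\theta^\dagger),\qquad m_0\le m(\theta)\le m_1,\tag{23}$$

with $m_0,m_1$ independent of $T$.

*Step 3: coupling.*

Let $\nu\le1/m_1$, $\mu=1-\nu m_0/2$ and $\epsilon_0=\min\{r_2/2,\ m_0\theta^\dagger/(2C_3)\}$. We prove by induction that

$$|\theta^j-\theta^\dagger|\le\theta^\dagger\mu^j,\qquad[u^j-S(\theta^j)]\le\epsilon_0\mu^j.\tag{24}$$

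For $j=0$, this follows from (21) with a sufficiently large fixed $\kappa_0$. Given (24), the estimates (22) and (23) yield

$$|\theta^{j+1}-\theta^\dagger|\le\big((1-\nu m_0)\theta^\dagger+\nu C_3\epsilon_0\big)\mu^j\le\theta^\dagger\mu^{j+1}.$$

In particular, $\theta^{j+1}\in[0,2\theta^\dagger]$. They also give $|\theta^{j+1}-\theta^j|\le C\nu\mu^j$, and hence

$$[u^j-S(\theta^{j+1})]\le(\epsilon_0+C\nu)\mu^j.$$

Fix $\nu$ so small that $\epsilon_0+C\nu\le r_2$ and $q(\epsilon_0+C\nu)\le\epsilon_0\mu$. By (21), one lower-level step restores (24). The theorem follows from (24) and $[S']\le C$. ∎

**Corollary 1 (Exponential gap).** *In the setting of Theorem 4, there are $\varepsilon_1,T_0,c,C>0$ such that the following holds for $0<\varepsilon\le\varepsilon_1$ and $T\ge T_0$. Consider the goal*

$$|\theta^j-\theta^\dagger|+\|u^j-S(\theta^\dagger)\|_{\rm loc}\le\varepsilon.$$

- *(i) The sequential algorithm reaches it with at most $C\ln(1/\varepsilon)$ lower-level steps in total.*
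- *(ii) If the cold algorithm reaches it at index $j$, then $K(j)\ge c\,e^{(\Lambda(\theta^\dagger)-C\varepsilon)T}$. This holds for every upper-level update and every stopping rule.*

*Proof.* Part (i) is Theorem 4. In (ii), we may assume $\varepsilon_1\le\delta$. The bound $[S']\le C$ gives $\|u^j-S(\theta^j)\|_{L^2(0,T;H)}\le C\varepsilon\sqrt T$. For small $\varepsilon$, Theorem 3 then forces $K(j)>ce^{\Lambda(\theta^j)T}$. It remains to use the Lipschitz continuity of $\Lambda$. ∎

**Discussion 1 (Where the gain comes from).** Suppose that every lower-level receives a guess in the ball where conditions A.4–A.6 of [1] hold with $\alpha=1$. In the notation of [1], expanding one Landweber step gives

$$\|u_{k+1}-u_*\|^2\le\|u_k-u_*\|^2-\mu_r\|F(u_k)-F(u_*)\|^2\le(1-\mu_r/C_{coe}^2)\|u_k-u_*\|^2 .$$

Thus $K(j)=O(\ln(1/\epsilon_j))$, and sequential initialization can save at most that factor. The exponential gain in Corollary 1 comes from supplying such a guess.

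Our lower bounds concern the iterations (2) and (13), and runs that approximate the state, as the stopping rules of [1] require. They do not apply to time-stepping solvers.

## 5 Outlook

For the Fisher problem above, a cold lower-level costs exactly of order $e^{\Lambda T}$ steps at fixed precision, while a sequential one can cost a single step. Several questions remain open.

- Theorem 1 needs an initial datum near the unstable equilibrium. We do not know whether a start at zero is exponentially slow for every positive datum of the Fisher equation.
- Theorem 2 needs closeness in $\mathcal V$, so it covers the zero start in (15) only for $\phi=0$. Its extension to $\|\cdot\|_{\rm loc}$ and a matching upper bound are open.
- Theorems 1 and 2 allow general reaction laws, but Theorem 4 uses monotonicity in a scalar parameter. A version for an infinite-dimensional unknown law and noisy data would need a global convergence theory for the upper-level.

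## References

1. T. T. N. Nguyen, Sequential bi-level regularized inversion with application to hidden reaction law discovery. arXiv:2409.03834.
2. T. T. N. Nguyen, Bi-level iterative regularization for inverse problems in nonlinear PDEs. *Inverse Problems* 40 (2024).
3. R. Grazzi, M. Pontil, S. Salzo, Bilevel optimization with a lower-level contraction: optimal sample complexity without warm-start. *J. Mach. Learn. Res.* 24 (2023).
4. K. Ji, J. Yang, Y. Liang, Bilevel optimization: convergence analysis and enhanced design. *ICML* (2021).
5. M. Bonazzoli, H. Haddar, T. A. Vu, On the convergence analysis of one-shot inversion methods. *SIAM J. Appl. Math.* 84 (2024).
6. E. Suonperä, T. Valkonen, Single-loop approaches to nonsmooth bilevel optimisation. arXiv:2606.19143.
7. F. M. Rohrhofer, S. Posch, C. Gößnitzer, B. C. Geiger, On the role of fixed points of dynamical systems in training physics-informed neural networks. *Trans. Mach. Learn. Res.* (2023).
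8. A. S. Krishnapriyan, A. Gholami, S. Zhe, R. M. Kirby, M. W. Mahoney, Characterizing possible failure modes in physics-informed neural networks. *NeurIPS* (2021).
9. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh, Gradient descent can take exponential time to escape saddle points. *NeurIPS* (2017).
10. L. Bronsard, R. V. Kohn, On the slowness of phase boundary motion in one space dimension. *Comm. Pure Appl. Math.* 43 (1990).
11. F. Otto, M. G. Reznikoff, Slow motion of gradient flows. *J. Differential Equations* 237 (2007).
12. J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34 (1973).
13. L. Grüne, M. Schaller, A. Schiela, Sensitivity analysis of optimal control for a class of parabolic PDEs motivated by model predictive control. *SIAM J. Control Optim.* 57 (2019).
14. D. Henry, *Geometric Theory of Semilinear Parabolic Equations*. Springer (1981).
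15. R. S. Cantrell, C. Cosner, *Spatial Ecology via Reaction-Diffusion Equations*. Wiley (2003).
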